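# Global Feedback Stabilization of PDE-ODE Production Networks, with Sharp Estimates for Nonnegative Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study production networks in which advection equations are coupled through queues, together with their upwind discretization. For target flows strictly below capacity, we prove that the dissipative boundary condition of the queue-free theory gives global exponential convergence, after a delay at most proportional to the initial error. The estimates hold for all times and, under the CFL condition, uniformly in the mesh. A nonnegative coupling matrix stabilizes if and only if its spectral radius is less than one. For such matrices we determine the admissible disturbances exactly, and the clearing time of the queues up to an additive constant. If the matrix is also irreducible, we obtain the optimal decay rate on every mesh. This improves a conditional, finite-horizon theorem of Baumgärtner, Göttlich and Knapp.

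## 1 Introduction

High-volume production is often described by conservation laws for the density of goods [1]. In the network model of Göttlich, Herty and Klar [12], see also [10], a queue in front of each processor stores what cannot be processed at once. The result is a system of advection equations coupled to ordinary differential equations with discontinuous right-hand sides.

Without queues, boundary stabilization is well developed. Dissipative boundary conditions and weighted Lyapunov functions are treated in [4, 9], and numerical decay rates in [2, 3, 13]. Recent work covers global $L^1$ and $L^\infty$ stability of coupled scalar conservation laws [5] and linear positive systems [11]. For queues connected by travel times and substochastic routing, convergence to a periodic state is studied in [15, 18], without decay rates for networks with loops.

The closest work is that of Baumgärtner, Göttlich and Knapp [6]. Their Theorem 4.1 gives exponential decay of a discrete Lyapunov function for a serial line on a fixed horizon $[0,T]$. It assumes that the control satisfies, at every step, an inequality involving the current queue loads. They reduce this inequality to a matrix condition once the queues are empty, and propose a mixed feedback for the time before. The inequality need not be solvable, and the constant in their norm estimate necessarily grows exponentially with $T$ (Lemma 3.1 and Remark 4.3 below).

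We remove both restrictions and allow arbitrary networks. Let $G$ be the matrix of routing and feedback coefficients, and let the target flow $z$ lie strictly below the capacities. We prove the following for the continuous model and, under the CFL condition and with mesh-independent constants, for the scheme of [6], completed so that queues stay nonnegative.

1. Without disturbances, the queue-free matrix condition suffices for all initial queue loads. It yields a time-independent Lyapunov function that decays exponentially from the start.
2. If $\rho(|G|)<1$, all queues are empty after time $t_*+C$. Here $t_*$ is an explicit function of the initial loads and $C$ does not depend on the initial state. This persists under disturbances below an explicit threshold.
3. If $G\ge0$, the spectral condition and the threshold are necessary, and $t_*$ is exact up to an additive constant. If moreover $G$ is irreducible, $z=0$ and there is no disturbance, then the $L^1$ size $E_1$ of every solution is comparable, from above and below, to
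$$(t_*-t)_++\min\{E_1(0),1\}\,e^{-\nu(t-t_*)_+},$$
where $\nu$ is the exact rate of the queue-free system or scheme.

Several ingredients have precedents. Exponential weights are standard [4, 9], and the limit $p\to\infty$ in $L^p$ functionals is used in [5, 8]. Storage functions that are linear in a queue-type variable occur in the passivity analysis of congestion control by Wen and Arcak [19]. The formula for $t_*$ is the classical draining time of a fluid network without travel times, see [7]. Our discrete weights follow the relative entropy method [17]. What we add is a splitting of time into congested and uncongested periods that loses nothing of the rate, and a workload comparison whose error is independent of the loads and of the mesh.

Section 2 describes the model and the scheme. Section 3 treats the continuous system. Section 4 contains the main result, Theorem 4.2, and its application to the serial line of [6].

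## 2 Model Equations and Numerical Discretization

Inequalities, absolute values and positive parts of vectors and matrices are understood entrywise. We write $|q|_1$ and $|q|_2$ for the $\ell^1$ and Euclidean norms, and $\rho$ for the spectral radius. The $1\times1$ zero matrix counts as reducible.

There are $m$ processors of length $l$, with velocities $v_e>0$ and capacities $\mu_e>0$. We set
$$T_e=l/v_e,\qquad \Theta=\operatorname{diag}(T_e),\qquad \underline T=\min_eT_e,\qquad \underline v=\min_ev_e .$$
The fluxes $f_e$ and the queue loads $q_e$ satisfy
$$\partial_tf_e+v_e\partial_xf_e=0,\qquad f_e(t,0)=g_{out,e}(t),\qquad \dot q_e=g_{in,e}-g_{out,e},\tag{2.1}$$
$$g_{out,e}=\begin{cases}\min\{g_{in,e},\mu_e\},&q_e=0,\\ \mu_e,&q_e>0.\end{cases}\tag{2.2}$$
Initial data are measurable with $0\le f(0,\cdot)\le\mu$ and $q(0)\ge0$. Inflows $g_{in}$ are always nonnegative, measurable and locally bounded.

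A solution consists of a locally Lipschitz $q\ge0$ that satisfies the queue equations almost everywhere, and of $f_e(t,x)=g_{out,e}(t-x/v_e)$. For negative arguments, $g_{out,e}$ is defined by the initial data. For a given inflow the solution exists and is unique, by the one-dimensional reflection formula [14, 18]:
$$q_e(t)=X_e(t)+\max_{s\le t}\,(-X_e(s))_+,\qquad X_e(t)=q_e(0)+\int_0^t(g_{in,e}-\mu_e)\,ds .$$
It satisfies $0\le f\le\mu$.

Fix a target $z$ with $0\le z_e<\mu_e$ for all $e$. Our principal feedback law is
$$g_{in}(t)=\big(z+G(f(t,l)-z)+d(t)\big)_+,\tag{2.3}$$
where $G\in\mathbb R^{m\times m}$ and $d$ is a bounded measurable disturbance. The closed loop is solved uniquely on consecutive time intervals of length $\underline T$.

For the discretization let $h=l/N$ and $t_k=k\tau$, and assume the CFL condition
$$\lambda_e:=v_e\tau/h\le1\quad\text{for all }e.\tag{2.4}$$
For $j=0,\dots,N-1$ and all $k\ge0$ the scheme is
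$$\begin{aligned}
f_{e,j}^{k+1}&=(1-\lambda_e)f_{e,j}^k+\lambda_ef_{e,j-1}^k,\\
f_{e,-1}^k&=g_{out,e}^k=\min\{\mu_e,\ g_{in,e}^k+q_e^k/\tau\},\\
q_e^{k+1}&=q_e^k+\tau(g_{in,e}^k-g_{out,e}^k).
\end{aligned}\tag{2.5}$$
In (2.3), $f_e(t,l)$ is replaced by $f^k_{e,N-1}$. The scheme preserves $0\le f\le\mu$ and $q\ge0$, and
$$q_e^{k+1}>0\quad\Longrightarrow\quad g_{out,e}^k=\mu_e.\tag{2.6}$$

**Remark 2.1.** The scheme of [6] uses (2.2) literally. It can then produce a negative load, after which it is undefined. The update in (2.5) is Lindley's recursion [16], and it agrees with that of [6] in every step in which the latter keeps the loads nonnegative. Unlike [6], we also allow a queue at the first processor.

## 3 Feedback Stabilization for the Continuous System

Throughout, $C$ denotes positive constants that depend only on the network, the target and the parameters in the hypotheses. They never depend on time, on the initial state or on the particular disturbance.

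### 3.1 Lyapunov Stability

For $z=0$, Definition 3.1 of [6] asks for the estimate
$$\|f(t)\|_{L^2}^2+|q(t)|_2^2\le Ce^{-\nu t}\big(\|f(0)\|_{L^2}^2+|q(0)|_2^2\big).\tag{3.1}$$
No control achieves it.

**Lemma 3.1.** *However the inflow is chosen, there are no $C,\nu>0$ such that (3.1) holds for all $t\ge0$ and all initial states in a neighbourhood of zero. If the discrete analogue of (3.1) holds for (2.5) at a time $t_k>0$ for all initial states, then $Ce^{-\nu t_k}\ge1/4$.*

*Proof.* Start with $q_m(0)=s>0$ and all other data zero. Then $q_m(t)\ge s-\mu_mt$, in the scheme as well. For $s\le\mu_mT_m$ and $t=s/\mu_m$, the continuous solution has $f_m(t,\cdot)=\mu_m$ on $(0,v_mt)$. Thus (3.1) gives $\mu_mv_ms\le Cs^2$, which fails for small $s$. In the scheme take $s=2\mu_mt_k$, so that $q_m^k\ge s/2$. ∎

A valid estimate must therefore compare $\|f\|_{L^2}^2$ with the first power of $q$, and it must leave time for long queues to drain.

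To include disturbances, fix a tolerance $\delta\in\mathbb R^m$, $\delta\ge0$, such that
$$r_e:=\mu_e-z_e-\delta_e>0\quad\text{for all }e.$$
Without disturbances one takes $\delta=0$. We measure deviations by the convex function $D_e(s)=(|s-z_e|-\delta_e)_+$ and write
$$a_e=D_e(g_{in,e}),\qquad b_e=D_e(g_{out,e}),\qquad y_e=D_e(f_e).$$
Note that $D_e(\mu_e)=r_e$ and $y_e\le\mu_e$. For $1\le p<\infty$ the error is
$$E_p(t)=\sum_e\int_0^ly_e(t,x)^p\,dx+|q(t)|_1.\tag{3.2}$$
Given $\nu>0$ and weights $w_e>0$, we define
$$V=\sum_ew_eF_e+Q,\qquad F_e=\frac1{v_e}\int_0^l\big(e^{-\nu x/v_e}y_e\big)^pdx,\qquad Q=\sum_ew_e\,p\,r_e^{p-1}q_e.\tag{3.3}$$
Clearly $C^{-1}E_p\le V\le CE_p$. The coefficients in $Q$ come from the next lemma.

**Lemma 3.2.** *For every inflow and every $p\in[1,\infty)$,*
$$p\,r_e^{p-1}\dot q_e\le a_e^p-b_e^p\ \text{ a.e.},\qquad p\,r_e^{p-1}\frac{q_e^{k+1}-q_e^k}{\tau}\le(a_e^k)^p-(b_e^k)^p.\tag{3.4}$$

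*Proof.* The function $\Phi=D_e^p$ is convex and has derivative $pr_e^{p-1}$ at $\mu_e$. Both claims read
$$\Phi'(\mu_e)(g_{in,e}-g_{out,e})\le\Phi(g_{in,e})-\Phi(g_{out,e}).$$
If $g_{out,e}=\mu_e$, this is the tangent inequality. Otherwise (2.2), respectively (2.5), gives $g_{in,e}\le g_{out,e}<\mu_e$. The claim then holds because difference quotients of $\Phi$ to the left of $\mu_e$ are at most $\Phi'(\mu_e)$. ∎

### 3.2 Analytical Feedback Stabilization

Our first hypothesis is the dissipativity inequality
$$\sum_ew_e\,a_e(t)^p\le\sum_ew_e\,e^{-p\nu T_e}y_e(t,l)^p.\tag{3.5}$$
It contains no queue terms. For the law (2.3) with $d=0$, $\delta=0$ and $p=2$, it holds whenever
$$G^TPG-Pe^{-2\nu\Theta}\ \text{ is negative semidefinite},\qquad P=\operatorname{diag}(w_e),\tag{3.6}$$
since taking the positive part does not increase the distance to $z_e\ge0$. Up to the parametrization of the weights, (3.6) is the condition found in [6, Remark 4.1] for empty queues.

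Let $\theta(t)$ be the measure of $\{s\in[0,t]:q(s)\ne0\}$, the time spent in congestion. Put $\sigma=e^{-p\nu\underline T}$ and $c=(1-\sigma)\min_ew_er_e^p$, and define
$$U=\sigma\sum_e\frac{w_e}{v_e}\int_0^ly_e^p\,dx+Q,\qquad L=V\exp(p\nu U/c).\tag{3.7}$$

**Theorem 3.3.** *Every solution that satisfies (3.5) for almost all $t$ obeys*
$$V(t)\le V(0)\,e^{-p\nu(t-\theta(t))},\qquad\theta(t)\le U(0)/c,\qquad L(t)\le L(0)\,e^{-p\nu t}.\tag{3.8}$$
*In particular, for all $t\ge0$,*
$$E_p(t)\le CE_p(0)\exp\big(-p\nu\,(t-CE_p(0))_+\big).\tag{3.9}$$

*Proof.* We have $F_e(t)=\int_{t-T_e}^te^{-p\nu(t-s)}b_e(s)^p\,ds$. Hence $F_e$ is Lipschitz and, almost everywhere,
$$\dot F_e=-p\nu F_e+b_e^p-e^{-p\nu T_e}y_e(t,l)^p.\tag{3.10}$$
Add (3.4), sum with weights $w_e$ and use (3.5). This gives $\dot V\le-p\nu(V-Q)$. Since $Q\le V$, and $Q=0$ when $q=0$, we obtain
$$\dot V\le-p\nu(1-\dot\theta)V.$$
Next use (3.10) with $\nu$ replaced by $0$, together with (3.4), (3.5) and $e^{-p\nu T_e}\le\sigma$:
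$$\dot U\le\sum_ew_e\big(\sigma b_e^p-\sigma y_e(t,l)^p+a_e^p-b_e^p\big)\le-(1-\sigma)\sum_ew_eb_e^p\le-c\,\dot\theta .$$
The last step holds because $b_e=r_e$ when $q_e>0$. The two differential inequalities imply $\dot L\le-p\nu L$, and integration gives (3.8). Finally, $\theta(t)\le\min\{t,CE_p(0)\}$ gives (3.9). ∎

We now determine how long congestion lasts. Consider the law (2.3) with $|d(t)|\le\bar d$ for a vector $\bar d\ge0$. Put $K=|G|$ and assume
$$\rho(K)<1,\qquad z_e+\big((I-K)^{-1}\bar d\big)_e<\mu_e\quad\text{for all }e.\tag{3.11}$$
Let $R=(I-K)^{-1}=\sum_{n\ge0}K^n\ge I$ and choose $\delta=R\bar d$. Then
$$|g_{in}-z|\le K(y(t,l)+\delta)+\bar d=Ky(t,l)+\delta,$$
and therefore
$$a(t)\le Ky(t,l).\tag{3.12}$$
We define
$$\mathcal T(q)=\max_e\frac{(Rq)_e}{r_e},\qquad t_*=\mathcal T(q(0)),\qquad C_0=\mathcal T(K\Theta\mu),\tag{3.13}$$
$$\nu_*=\sup\{\nu>0:\rho(Ke^{\nu\Theta})<1\}.$$
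For $q\ge0$, the quantity $\mathcal T(q)$ is comparable to $|q|_1$. If $K$ is irreducible, then $\nu_*$ is the unique root of $\rho(Ke^{\nu\Theta})=1$.

The weights are supplied by a form of the Schur test.

**Lemma 3.4.** *Let $B$ be a diagonal matrix with positive diagonal, and $S=KB^{-1}$. Suppose that $\rho(S)<1$, or that $K$ is irreducible and $\rho(S)=1$. Then there are positive vectors $\xi,\pi$ with $S\xi\le\xi$ and $S^T\pi\le\pi$. For every $p\in[1,\infty)$, the weights $w_e=\pi_e\xi_e^{1-p}$ satisfy*
$$\sum_ew_e(Kx)_e^p\le\sum_ew_e(Bx)_e^p\qquad\text{for all }x\ge0.$$

*Proof.* In the first case take $\xi=(I-S)^{-1}\mathbf 1$ and $\pi=(I-S^T)^{-1}\mathbf 1$. In the second take the Perron vectors. Since $\sum_jS_{ej}\xi_j/\xi_e\le1$, Jensen's inequality gives
$$\Big(\frac{(Kx)_e}{\xi_e}\Big)^p\le\sum_j\frac{S_{ej}\xi_j}{\xi_e}\Big(\frac{(Bx)_j}{\xi_j}\Big)^p.$$
Multiply by $\pi_e\xi_e$, sum over $e$ and use $S^T\pi\le\pi$. ∎

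**Theorem 3.5.** *Consider (2.1)–(2.3) with $|d|\le\bar d$.*

*(i) Assume (3.11). Let $0<\nu<\nu_*$, or let $\nu=\nu_*$ if $K$ is irreducible. Then, for all $t\ge0$ and each $p\in[1,\infty)$,*
$$\mathcal T(q(t))\le(t_*-t)_++C_0,\qquad q(t)=0\ \text{ if }t\ge t_*+C,\tag{3.14}$$
$$\|y(t)\|_{L^\infty}\le Ce^{-\nu(t-t_*)_+},\qquad E_p(t)\le C_pE_p(0)\,e^{-p\nu(t-t_*)_+}.\tag{3.15}$$

*(ii) Assume (3.11), $G\ge0$ and $d\equiv\bar d$ (possibly zero). Then*
$$\mathcal T(q(t))\ge t_*-t-C_0.\tag{3.16}$$
*If in addition $G$ is irreducible and $f(0,\cdot)\ge z+\delta$, then*
$$C^{-1}\Psi(t)\le E_1(t)\le C\Psi(t),\qquad\Psi(t)=(t_*-t)_++\min\{E_1(0),1\}\,e^{-\nu_*(t-t_*)_+}.\tag{3.17}$$

*(iii) If $G\ge0$ and (3.11) fails, then some solution with $d\equiv\bar d$ has $\inf_t|q(t)|_1>0$.*

*Proof.* **Step 1: workload.** Let $n_e=v_e^{-1}\int_0^ly_e\,dx$, so that $0\le n\le\Theta\mu$, and put $W=R(q+Kn)$. We have $\dot n=b-y(t,l)$. By (3.4) with $p=1$, (3.12) and $R\ge0$,
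$$\dot W\le R\big(a-b+Kb-Ky(t,l)\big)\le-R(I-K)b=-b.$$
Let $\omega=Rq(0)/t_*$, with $\omega=0$ if $t_*=0$. Then $0\le\omega\le r$ and $K\omega\le\omega$. Let $H=RK\Theta\mu$, so that $H=KH+K\Theta\mu$, and set
$$Z(t)=W(t)-(t_*-t)_+\,\omega-H.$$
Then $Z(0)=RK(n(0)-\Theta\mu)\le0$. From $W=KW+q+Kn$ we get
$$Z=KZ+q+(t_*-t)_+(K\omega-\omega)+K(n-\Theta\mu)\le KZ+q.\tag{3.18}$$
While $q_e>0$ we have $\dot Z_e\le-r_e+\omega_e\le0$. When $q_e=0$, (3.18) gives $Z_e\le(KZ)_e$.

Fix $t_1$ and let $Y_e=\max_{[0,t_1]}(Z_e)_+$. For $t\le t_1$, go back to the last time $s\le t$ with $q_e(s)=0$, or to $s=0$ if there is none. In both cases $Z_e(t)\le Z_e(s)\le(KY)_e$. Hence $0\le Y\le KY$. Iterating and using $\rho(K)<1$, we find $Y=0$. Thus
$$Rq(t)\le W(t)\le(t_*-t)_+\,r+H,$$
which is the first part of (3.14).

**Step 2: decay and clearing.** Apply Lemma 3.4 with $B=e^{-\nu\Theta}$. By (3.12), condition (3.5) holds for every $p$, with the same $\nu$. Step 1 and $y\le\mu$ give $E_1(t_*)\le C$. Theorem 3.3 with $p=1$, started at time $t_*$, therefore bounds the later congestion time by $C$. Consequently
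$$t-\theta(t)\ge(t-t_*)_+-C.\tag{3.19}$$
Together with (3.8), this proves the estimate for $E_p$.

With the weights of Lemma 3.4,
$$V=\sum_e\pi_e\xi_e\left[\frac1{v_e}\int_0^l\Big(\frac{e^{-\nu x/v_e}y_e}{\xi_e}\Big)^pdx+p\,\frac{q_e}{r_e}\Big(\frac{r_e}{\xi_e}\Big)^p\right].$$
As $p\to\infty$ at a fixed time, $V^{1/p}$ tends to
$$A=\max_e\frac1{\xi_e}\max\Big\{\|e^{-\nu x/v_e}y_e\|_{L^\infty},\ r_e\mathbf 1_{\{q_e>0\}}\Big\}.$$
Since $\theta$ does not depend on $p$, (3.8) gives $A(t)\le A(0)e^{-\nu(t-\theta(t))}$. Moreover $A(0)\le\max_e\mu_e/\xi_e$. By (3.19), $A(t)\le Ce^{-\nu(t-t_*)_+}$, which contains the $L^\infty$ estimate. If $q(t)\ne0$, then $A(t)\ge\min_er_e/\xi_e$, and this forces $t<t_*+C$. Part (i) is proved.

**Step 3: lower bounds for the queues.** Let $G\ge0$ and $d\equiv\bar d$. Put $M_e=v_e^{-1}\int_0^lf_e\,dx$. Then $0\le M\le\Theta\mu$ and $\dot M=g_{out}-f(t,l)$. Dropping the positive part in (2.3), we obtain
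$$\frac d{dt}(q+GM)\ge\bar d-(I-G)(g_{out}-z).\tag{3.20}$$
If $\rho(G)<1$, multiply by $R$, use $g_{out}\le\mu$ and integrate:
$$Rq(t)\ge Rq(0)-t(\mu-z-R\bar d)-RG\Theta\mu.\tag{3.21}$$
Under (3.11) this gives (3.16). If instead $z_e+(R\bar d)_e\ge\mu_e$ for some $e$, it gives (iii) for large $q_e(0)$.

If $\rho(G)\ge1$, take $\chi\ge0$, $\chi\neq0$, with $G^T\chi=\rho(G)\chi$, and start from $f(0,\cdot)=z$. Because $g_{out}\ge\min\{g_{in},\mu\}$, the inequality $g_{out}\ge z$ propagates over consecutive intervals of length $\underline T$. By (3.20), $\chi^T(q+GM)$ is nondecreasing. Since $M$ is bounded, (iii) follows for large initial loads.

**Step 4: proof of (3.17).** Take $\nu=\nu_*$. If $E_1(0)\le1$, the upper bound follows from the estimate for $E_1$ in (3.15). Otherwise it follows from (3.14) and the $L^\infty$ estimate.

As in Step 3, $f$, $g_{in}$ and $g_{out}$ remain at least $z+\delta$. Hence $a=Gy(t,l)$ and $\dot q=a-b$. For $p=1$ the weight vector is the left Perron vector $\pi$, so (3.5) is an equality. It follows that $\dot V=-\nu(V-Q)\ge-\nu V$, and so
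$$E_1(t)\ge C^{-1}e^{-\nu(t-s)}E_1(s)\qquad(t\ge s).\tag{3.22}$$
Let $C_1=C_0+1+\underline T$ and choose any $s$ with
$$(t_*-C_1)_+\le s\le(t_*-C_0-1)_+.\tag{3.23}$$
Either $s=0$, or (3.16) gives $\mathcal T(q(s))\ge1$. In both cases $E_1(s)\ge C^{-1}\min\{E_1(0),1\}$.

For $t\ge s$ we have $t-s\le(t-t_*)_++C_1$, so (3.22) bounds $E_1(t)$ below by a multiple of the second term of $\Psi(t)$. That term controls the first, because $(t_*-t)_+$ vanishes for $t\ge t_*$ and is at most $\min\{t_*,C_1\}\le C\min\{E_1(0),1\}$ for $t\geq s$.

For $t<s$ we have $t_*-t\ge C_0+1$, and (3.16) gives
$$\mathcal T(q(t))\ge\frac{t_*-t+1}{C_0+2}\ge\frac{\Psi(t)}{C_0+2}.\qquad∎$$

The $L^\infty$ estimate says that $|f_e-z_e|\le(R\bar d)_e+Ce^{-\nu(t-t_*)_+}$. For $G\ge0$ the term $R\bar d$ cannot be reduced, since $z+R\bar d$ is a steady state for $d\equiv\bar d$.

### 3.3 Couplings of Both Signs

Stability of the queue-free loop alone does not suffice. Take $m=2$, $v_1=v_2$, $d=0$ and
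$$G=\begin{pmatrix}2&-2\\2&-2\end{pmatrix},\qquad z=(1,1)^T,\qquad\mu=(4,2)^T.$$
Since $G^2=0$, the linear system without queues reaches its target in finite time. Nevertheless $f\equiv(3,2)^T$, $g_{in}\equiv(3,3)^T$, $q(t)=(0,t)^T$ solves (2.1)–(2.3).

**Remark 3.6.** Let $m\le5$, $d=0$, $\delta=0$ and $0<z_e<\mu_e$, and let the $T_e$ be rationally independent. Then (3.9) holds for all solutions with $p=2$ and some rate if and only if (3.6) holds with some weights and some rate.

To see necessity, note that a sufficiently small multiple of a bounded perturbation evolves linearly, without queues, up to any given time. Letting the multiple tend to zero in (3.9), and using density, we see that the linear system is exponentially stable in $L^2$. For rationally independent $T_e$, the Hale–Silkowski criterion [4, Chapter 3] states that this is equivalent to
$$\rho_0(G):=\max_{\varphi\in\mathbb R^m}\rho\big(\operatorname{diag}(e^{i\varphi_1},\dots,e^{i\varphi_m})G\big)<1.$$
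For $m\le5$ it is proved in [9] that $\rho_0(G)=\inf_\Delta\|\Delta G\Delta^{-1}\|_2$, where $\Delta$ ranges over positive diagonal matrices. Hence (3.6) holds with $P=\Delta^2$ for a suitable $\Delta$ and small $\nu$.

## 4 Feedback Stabilization for the Discretized Model

We keep the notation of Section 3, with $y_{e,j}^k=D_e(f_{e,j}^k)$, $t_*=\mathcal T(q^0)$ and
$$E_p^k=h\sum_e\sum_{j=0}^{N-1}(y_{e,j}^k)^p+|q^k|_1.$$
We write $y^k_{N-1}$ for the vector $(y^k_{e,N-1})_e$. To capture numerical diffusion exactly, we replace the exponential weights by powers of
$$\gamma_e(\nu)=1-\frac{1-e^{-\nu\tau}}{\lambda_e},\qquad\text{so that}\qquad1-\lambda_e+\lambda_e\gamma_e=e^{-\nu\tau}.\tag{4.1}$$
We only use rates $\nu$ for which all $\gamma_e(\nu)>0$. We set $\beta_e=\gamma_e^N$ and $B(\nu)=\operatorname{diag}(\beta_e)$.

**Lemma 4.1.** *Assume (2.4).*

*(i) For $\nu>0$ we have $\beta_e(\nu)\le e^{-\nu T_e}$, with equality if and only if $\lambda_e=1$.*

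*(ii) Let $\nu_0>0$ and*
$$\nu=\frac{\nu_0}{1+\nu_0h/\underline v}.\tag{4.2}$$
*Then $\gamma_e(\nu)>0$ and $\beta_e(\nu)\ge e^{-\nu_0T_e}$.*

*(iii) Let $K$ be irreducible with $\rho(K)<1$. The equation $\rho(KB(\nu)^{-1})=1$ has a unique root $\nu_h>0$, and*
$$\frac{\nu_*}{1+\nu_*h/\underline v}\le\nu_h\le\nu_*.\tag{4.3}$$
*Let $\varepsilon$ be the minimum of $1$ and the positive entries of $K$. Then $\beta_e(\nu_h)\ge\varepsilon^m$. The left and right Perron vectors of $KB(\nu_h)^{-1}$, normalized to have largest entry $1$, have all entries at least $\varepsilon^m$.*

*Proof.* (i) Strict convexity gives $e^{-\nu\tau}\le1-\lambda_e+\lambda_ee^{-\nu\tau/\lambda_e}$, with equality only for $\lambda_e=1$. By (4.1), this means $\gamma_e\le e^{-\nu h/v_e}$.

(ii) Put $x=\nu h/v_e<1$. Then $\gamma_e\ge1-x\ge e^{-x/(1-x)}$, and (4.2) gives $x/(1-x)\le\nu_0h/v_e$.

(iii) Let $S=KB(\nu)^{-1}$. Its Perron root is continuous and strictly increasing in $\nu$, and it is less than $1$ at $\nu=0$. At the upper end of the admissible range some $\beta_e$ tends to zero. Since $e$ lies on a cycle of $K$, the Perron root then tends to infinity. This gives a unique $\nu_h$, and (4.3) follows from (i) and (ii).

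At $\nu=\nu_h$, the right Perron vector satisfies $\xi_i\ge K_{ij}\beta_j^{-1}\xi_j$. Multiplying along a simple cycle through $e$ and using $\beta_j\le1$ gives $\beta_e\ge\varepsilon^m$. Multiplying along a path from the largest entry gives $\xi_i\ge\varepsilon^m$. The left vector is treated in the same way. ∎

Put $\tilde\lambda_e=\lambda_e\gamma_ee^{\nu\tau}$. By (4.1), $1-\tilde\lambda_e=(1-\lambda_e)e^{\nu\tau}$, so $0<\tilde\lambda_e\le1$. With $Q$, $\sigma$ and $c$ as before, the discrete functionals are
$$F_e^k=\frac\tau{\tilde\lambda_e}\sum_{j=0}^{N-1}\big(\gamma_e^{j+1}y_{e,j}^k\big)^p,\qquad V^k=\sum_ew_eF_e^k+Q^k,$$
$$U^k=\sigma\sum_e\frac{w_eh}{v_e}\sum_{j=0}^{N-1}(y_{e,j}^k)^p+Q^k,\qquad L^k=V^k\exp(p\nu U^k/c).$$

**Theorem 4.2 (Main theorem).** *Consider the scheme (2.5) under the CFL condition (2.4), with $0\le z_e<\mu_e$. The following statements hold for all $k\ge0$, with constants independent of $k$, $h$, $\tau$ and the initial state.*

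*(a) Let $p\in[1,\infty)$, $\nu_0>0$ and $w_e>0$, and let the tolerance satisfy $r_e>0$. Suppose that at every step*
$$\sum_ew_e(a_e^k)^p\le\sum_ew_ee^{-p\nu_0T_e}(y_{e,N-1}^k)^p.$$
*For $p=2$ and $\delta=0$, this holds for the undisturbed law (2.3) if (3.6) holds with rate $\nu_0$. Then, with $\nu$ given by (4.2),*
$$L^{k+1}\le e^{-p\nu\tau}L^k,\qquad E_p^k\le CE_p^0\exp\big(-p\nu\,(t_k-CE_p^0)_+\big).$$

*(b) Use the law (2.3) with $|d^k|\le\bar d$, assume (3.11) and put $\delta=R\bar d$. Let $\nu$ be given by (4.2) for a fixed $\nu_0\in(0,\nu_*)$, or let $\nu=\nu_h$ if $|G|$ is irreducible. Then, for each $p\in[1,\infty)$,*
$$\mathcal T(q^k)\le(t_*-t_k)_++C_0,\qquad q^k=0\ \text{ if }t_k\ge t_*+C,$$
$$\max_{e,\ 0\le j<N}y_{e,j}^k\le Ce^{-\nu(t_k-t_*)_+},\qquad E_p^k\le C_pE_p^0\,e^{-p\nu(t_k-t_*)_+}.$$

*(c) In the setting of (b), let $G\ge0$ and $d^k\equiv\bar d$. Then $\mathcal T(q^k)\ge t_*-t_k-C_0$. If in addition $G$ is irreducible and $f^0\ge z+\delta$, then*
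$$C^{-1}\Psi^k\le E_1^k\le C\Psi^k,\qquad\Psi^k=(t_*-t_k)_++\min\{E_1^0,1\}\,e^{-\nu_h(t_k-t_*)_+}.$$
*In particular, for irreducible $G\ge0$ the rate $\nu_h$ is optimal on every mesh.*

*(d) For the law (2.3) with $G\ge0$, condition (3.11) is necessary and sufficient for $q^k\to0$ for all initial states and all disturbances with $|d^k|\le\bar d$.*

*Proof.* **Step 1: weights.** In (a) and (b) we have
$$\sum_ew_e(a_e^k)^p\le\sum_ew_e(\beta_ey_{e,N-1}^k)^p.\tag{4.4}$$
In (a) this follows from Lemma 4.1(ii). In (b) we have $a^k\le Ky_{N-1}^k$, as in (3.12). If $\nu$ comes from $\nu_0$, apply Lemma 3.4 with $B=e^{-\nu_0\Theta}$ and then Lemma 4.1(ii). If $\nu=\nu_h$, apply Lemma 3.4 with $B=B(\nu_h)$ and normalized Perron vectors. Thus in (b), inequality (4.4) holds for every $p$ with $w_e=\pi_e\xi_e^{1-p}$.

By Lemma 4.1 and $h\le l$, the numbers $\nu$, $\beta_e$, $\xi_e$ and $\pi_e$ lie between positive bounds that do not depend on the mesh. For fixed $p$, so do $w_e$, $\sigma$ and $c$. Furthermore $\beta_e\le\gamma_e\le e^{-\nu\tau}\le1$, and hence
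$$\frac h{v_e}\le\frac\tau{\tilde\lambda_e}\le\frac h{v_e\beta_e},\qquad\beta_e\le\gamma_e^{j+1}\le1.$$
Therefore $V^k$ and $U^k$ are comparable to $E_p^k$, uniformly in the mesh.

**Step 2: one time step.** Convexity of $D_e$ gives
$$y_{e,j}^{k+1}\le(1-\lambda_e)y_{e,j}^k+\lambda_ey_{e,j-1}^k.$$
For $u_j^k=\gamma_e^{j+1}y_{e,j}^k$ this becomes
$$u_j^{k+1}\le e^{-\nu\tau}\big((1-\tilde\lambda_e)u_j^k+\tilde\lambda_eu_{j-1}^k\big),\qquad u_{-1}^k=b_e^k,\quad u_{N-1}^k=\beta_ey_{e,N-1}^k.$$
Raise this to the power $p$, use convexity and sum over $j$:
$$F_e^{k+1}\le e^{-p\nu\tau}\Big(F_e^k+\tau(b_e^k)^p-\tau(\beta_ey_{e,N-1}^k)^p\Big).\tag{4.5}$$
By Lemma 3.2 and (4.4),
$$\tau\sum_ew_e\big((b_e^k)^p-(\beta_ey_{e,N-1}^k)^p\big)\le Q^k-Q^{k+1}.$$
Consequently
$$V^{k+1}-Q^{k+1}\le e^{-p\nu\tau}\big(V^k-Q^{k+1}\big).\tag{4.6}$$
The left-hand side is nonnegative, so $V^{k+1}\le V^k$ in every step. If $q^{k+1}=0$, then $V^{k+1}\le e^{-p\nu\tau}V^k$.

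Inequality (4.5) also holds with $\nu$ replaced by $0$, where $\gamma_e=1$ and $\tau/\tilde\lambda_e=h/v_e$. Combining that case with Lemma 3.2, (4.4) and $\beta_e^p\le\sigma$, we obtain
$$U^{k+1}-U^k\le-\tau(1-\sigma)\sum_ew_e(b_e^k)^p.$$
So $U^k$ never increases, and by (2.6) it drops by at least $c\tau$ if $q^{k+1}\ne0$. In each step one factor of $L^k$ therefore contracts by $e^{-p\nu\tau}$, while the other does not increase. This proves the estimate for $L^k$.

With $\theta^k=\tau\,\#\{1\le i\le k:q^i\ne0\}\le t_k$, we also have
$$V^k\le V^0e^{-p\nu(t_k-\theta^k)},\qquad\theta^k-\theta^i\le U^i/c\quad(k\ge i).\tag{4.7}$$
Taking $i=0$ and using Step 1 completes the proof of (a).

**Step 3: workload.** Let $n_e^k=(h/v_e)\sum_{j=0}^{N-1}y_{e,j}^k\le T_e\mu_e$ and $W^k=R(q^k+Kn^k)$. Inequality (4.5) with $\nu=0$, $p=1$ and Lemma 3.2 give
$$n^{k+1}-n^k\le\tau(b^k-y_{N-1}^k),\qquad q^{k+1}-q^k\le\tau(a^k-b^k).$$
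Since $a^k\le Ky_{N-1}^k$, it follows that $W^{k+1}\le W^k-\tau b^k$.

With $\omega$ and $H$ as in the proof of Theorem 3.5, set $Z^k=W^k-(t_*-t_k)_+\omega-H$. Then $Z^0\le0$, and the algebraic relation (3.18) gives $Z^k\le KZ^k+q^k$. There are two cases.

- If $q_e^{k+1}>0$, then (2.6) gives $Z_e^{k+1}\le Z_e^k-\tau r_e+\tau\omega_e\le Z_e^k$.
- If $q_e^{k+1}=0$, then $Z_e^{k+1}\le(KZ^{k+1})_e$.

For fixed $k_1$, let $Y_e=\max_{k\le k_1}(Z_e^k)_+$. Induction gives $Z^k\le KY$ for $k\le k_1$. Thus $Y\le KY$, so $Y=0$, and $\mathcal T(q^k)\le(t_*-t_k)_++C_0$.

**Step 4: decay and clearing.** Let $i$ be the first index with $t_i\ge t_*$. Then $t_i\le t_*+\underline T$, since $\tau\le\underline T$ by (2.4). Step 3 gives $E_1^i\le C$. By (4.7) with $p=1$, we have $\theta^k\le t_*+C$ for all $k$, and hence
$$t_k-\theta^k\ge(t_k-t_*)_+-C.$$
Now (4.7) gives the estimate for $E_p^k$.

Take $p$-th roots in the first inequality of (4.7) and let $p\to\infty$ on the fixed mesh. The quantity
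$$A^k=\max_e\frac1{\xi_e}\max\Big\{\max_{0\le j<N}\gamma_e^{j+1}y_{e,j}^k,\ r_e\mathbf 1_{\{q_e^k>0\}}\Big\}$$
then satisfies
$$A^k\le A^0e^{-\nu(t_k-\theta^k)}\le Ce^{-\nu(t_k-t_*)_+},$$
because $A^0\le\max_e\mu_e/\xi_e$. This gives the maximum-norm estimate. Since $q^k\ne0$ implies $A^k\ge\min_er_e/\xi_e$, it also gives $q^k=0$ for $t_k\ge t_*+C$. All constants are mesh-independent by Step 1. This proves (b).

**Step 5: optimality.** Let $G\ge0$, $d^k\equiv\bar d$ and $M_e^k=(h/v_e)\sum_{j=0}^{N-1}f_{e,j}^k\in[0,T_e\mu_e]$. Summing (2.5) over $j$ gives $M_e^{k+1}-M_e^k=\tau(g_{out,e}^k-f_{e,N-1}^k)$. Therefore
$$(q^{k+1}+GM^{k+1})-(q^k+GM^k)\ge\tau\big(\bar d-(I-G)(g_{out}^k-z)\big).$$
If $\rho(G)<1$, multiplication by $R$ and summation give (3.21) at $t=t_k$. This proves the first claim of (c). It also shows that large queues stay away from zero if the second condition in (3.11) fails.

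If $\rho(G)\ge1$, start from $f^0=z$. Induction gives $f^k\ge z$ and $g_{out}^k\ge z$. With $\chi$ as before, $\chi^T(q^k+GM^k)$ is nondecreasing, so large queues again stay away from zero. Together with (b), this proves (d).

It remains to prove the two-sided bound in (c). The upper bound follows from the estimate for $E_1^k$ in (b) if $E_1^0\le1$, and from the other three estimates in (b) otherwise.

For the lower bound, induction shows that $f^k$, $g_{in}^k$ and $g_{out}^k$ remain at least $z+\delta$, where each $D_e$ is affine. For $p=1$, $\nu=\nu_h$ and $w=\pi$, relations (3.4), (4.4) and (4.5) are then equalities. So is (4.6), which yields $V^{k+1}\ge e^{-\nu_h\tau}V^k$. Thus (3.16) and (3.22) hold at all grid times, with $\nu=\nu_h$. The interval (3.23) contains a grid time, since it either contains $0$ or has length $\underline T\ge\tau$. The argument following (3.23) uses only these facts, and it gives $E_1^k\ge C^{-1}\Psi^k$. ∎

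**Remark 4.3.** The change of Lyapunov function is unavoidable. Fix a mesh and the weights of the quadratic functional of [6], and take the data of Lemma 3.1 with $s=2\mu_mt_k$. The initial value of that functional is a constant times $s^2$. For every input we have $f_{m,0}^k\ge\lambda_m\mu_m$, so its value at $t_k$ is bounded below by a positive constant independent of $k$. Since $t_k^2e^{-\nu t_k}\to0$, no control achieves the decay in [6, Theorem 4.1] for all loads and horizons.

The norm of [6] does satisfy an estimate that is independent of the horizon.

**Corollary 4.4.** *Assume (2.4), and use (2.3) with $z=0$ and $d=0$. Let $|G|$ be irreducible with $\rho(|G|)<1$. Then*
$$h\sum_e\sum_{j=0}^{N-1}(f_{e,j}^k)^2+|q^k|_2^2\le C\big(E_2^0+(E_2^0)^2\big)\,e^{-2\nu_h(t_k-t_*)_+}\qquad(k\ge0).$$
*Moreover $0\le\nu_*-\nu_h\le\nu_*^2h/\underline v$, and $\nu_h=\nu_*$ if and only if $\lambda_e=1$ for all $e$.*

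*Proof.* The left-hand side is at most $E_2^k+(E_2^k)^2$, so Theorem 4.2(b) applies. The other claims follow from (4.3), Lemma 4.1(i) and the strict monotonicity of the Perron root. ∎

### 4.1 The Serial Line and Published Experiments

The serial line has $G_{e,e-1}=1$ for $e\ge2$, $G_{1m}=\kappa$, and no other nonzero entries. Let $d=0$ and $z=(\zeta,\dots,\zeta)^T$ with $0\le\zeta<\min_e\mu_e$. The control is
$$u=\big(\zeta+\kappa(f_m(t,l)-\zeta)\big)_+,$$
which for $\zeta=0$ and $\kappa>0$ is the linear law of [6]. Here $\rho(|G|)=|\kappa|^{1/m}$. Every gain with $|\kappa|<1$ therefore stabilizes, whatever the bottlenecks and initial loads, and no gain $\kappa\ge1$ does. No measurement of the queues is needed.

For $0<\kappa<1$ the optimal rates are determined by
$$\nu_*=\frac{\ln(1/\kappa)}{T_1+\dots+T_m},\qquad\prod_e\gamma_e(\nu_h)^N=\kappa .$$
The last queue disappears within a bounded distance of the time
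$$t_*=\max_e\frac{\sum_{j\le e}q_j(0)+\kappa\sum_{j>e}q_j(0)}{(1-\kappa)(\mu_e-\zeta)}.$$

We have not run new simulations, but the rate can be compared with Table 2 of [6]. There $m=2$, $l=1/2$, $v_e=\lambda_e=1$ and the horizon is $30$. Hence $\nu_h=\ln(1/\kappa)$, and our rate corresponds to the factor $e^{-60\nu_h}=\kappa^{60}$ for a quadratic functional.

| $\kappa$ | Reduction observed in [6] | Factor from the rate of [6] | $\kappa^{60}$ |
|---|---|---|---|
| 0.1 | $3.75\cdot10^{-60}$ | $3.2\cdot10^{-8}$ | $1.00\cdot10^{-60}$ |
| 0.25 | $1.40\cdot10^{-36}$ | $3.2\cdot10^{-8}$ | $7.52\cdot10^{-37}$ |
| 0.5 | $1.05\cdot10^{-18}$ | $3.2\cdot10^{-8}$ | $8.67\cdot10^{-19}$ |
| 0.75 | $3.20\cdot10^{-8}$ | $3.2\cdot10^{-8}$ | $3.19\cdot10^{-8}$ |

The observed values agree with $\kappa^{60}$ to within a factor of four. Those runs use the mixed law, which becomes the linear one once the queue is empty, so the comparison is only an illustration.

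## 5 Conclusion

For targets strictly below capacity, the dissipativity condition of the queue-free network also stabilizes the network with queues, globally and uniformly in the mesh. Congestion delays the decay but does not lower the rate that this condition provides. For nonnegative couplings we have obtained the exact stability condition, the exact disturbance threshold and the clearing time up to a constant, and for irreducible ones also the optimal rate.

For couplings of both signs, we have proved clearing in finite time only when $\rho(|G|)<1$, and we do not claim that $t_*$ or the rates are optimal. Targets at full capacity are not covered.

## References

[1] D. Armbruster, P. Degond and C. Ringhofer, *A model for the dynamics of large queuing networks and supply chains*, SIAM J. Appl. Math., 66 (2006), pp. 896–920.

[2] M. K. Banda and M. Herty, *Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws*, Math. Control Relat. Fields, 3 (2013), pp. 121–142.

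[3] M. K. Banda and G. Y. Weldegiyorgis, *The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems*, arXiv:2006.02484, 2020.

[4] G. Bastin and J.-M. Coron, *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*, Birkhäuser, 2016.

[5] G. Bastin, J.-M. Coron and A. Hayat, *Global boundary stabilization of 1d systems of scalar conservation laws*, arXiv:2604.05054, 2026.

[6] V. Baumgärtner, S. Göttlich and S. Knapp, *Feedback stabilization for a coupled PDE-ODE production system*, arXiv:1903.11507, 2019.

[7] H. Chen and D. D. Yao, *Fundamentals of Queueing Networks*, Springer, 2001.

[8] J.-M. Coron and G. Bastin, *Dissipative boundary conditions for one-dimensional quasi-linear hyperbolic systems: Lyapunov stability for the $C^1$-norm*, SIAM J. Control Optim., 53 (2015), pp. 1464–1483.

[9] J.-M. Coron, G. Bastin and B. d'Andréa-Novel, *Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems*, SIAM J. Control Optim., 47 (2008), pp. 1460–1498.

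[10] C. D'Apice, S. Göttlich, M. Herty and B. Piccoli, *Modeling, Simulation, and Optimization of Supply Chains: A Continuous Approach*, SIAM, 2010.

[11] Y. El Gantouh and M. Mahinzaeim, *Exponential stability of abstract boundary-coupled positive systems*, arXiv:2606.23549, 2026.

[12] S. Göttlich, M. Herty and A. Klar, *Network models for supply chains*, Commun. Math. Sci., 3 (2005), pp. 545–559.

[13] S. Göttlich and P. Schillen, *Numerical discretization of boundary control problems for systems of balance laws: Feedback stabilization*, Eur. J. Control, 35 (2017), pp. 11–18.

[14] J. M. Harrison and M. I. Reiman, *Reflected Brownian motion on an orthant*, Ann. Probab., 9 (1981), pp. 302–308.

[15] P. Hosseini and K. Savla, *Queue length simulation for signalized arterial networks and steady state computation under fixed time control*, arXiv:1705.07493, 2017.

[16] D. V. Lindley, *The theory of queues with a single server*, Proc. Cambridge Philos. Soc., 48 (1952), pp. 277–289.

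[17] P. Michel, S. Mischler and B. Perthame, *General relative entropy inequality: an illustration on growth models*, J. Math. Pures Appl., 84 (2005), pp. 1235–1260.

[18] A. Muralidharan, R. Pedarsani and P. Varaiya, *Analysis of fixed-time control*, arXiv:1408.4229, 2014.

[19] J. T. Wen and M. Arcak, *A unifying passivity framework for network flow control*, IEEE Trans. Automat. Control, 49 (2004), pp. 162–174.
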